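# Control of underactuated systems with a separate bound on each state and each input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth control-affine systems with bounded disturbances whose input vector fields satisfy Chow's condition. There may be fewer inputs than states. Each coordinate must stay within its own distance of a set point, and each input must stay below its own bound. For set points in an explicit open dense set, and for all sufficiently small widths, we show that one linear matrix inequality decides this problem up to a constant factor in the input bounds. The factor depends on the system and the set point. It does not depend on the widths, on their ratios, or on the input and disturbance bounds.

If the inequality holds with a fixed margin, a smooth dynamic state feedback meets all constraints from every initial state in a fixed fraction of the box. If it fails by a fixed margin, a constant disturbance defeats every control. The result extends to slowly varying bounds. It also shows that the least control amplitude is, up to constants, a piecewise monomial function of the widths.

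*Keywords:* underactuated system, input and state constraints, change of coordinates, linear matrix inequality.

## 1. Introduction

Furtat, Gushchin and Nguyen [1], continuing [2], ask how to keep each regulated variable in its own corridor when the plant has fewer inputs than regulated variables. They also ask how large the control must be. For linear single-input plants they merge the constraints into one quadratic variable and propose sufficient conditions in the form of linear matrix inequalities (LMIs).

Two lines of work bear on these questions.

1) Funnel and prescribed performance control [3, 4], including its input-constrained version [5], mainly concerns plants with as many inputs as outputs. Recent studies of feasibility treat a class of linear systems [6], or compare sufficient input levels with the true threshold in a scalar example [7].

2) Oscillating controls keep a nonholonomic system arbitrarily close to a point or a curve [8–10]. Matching upper and lower bounds on the effort come from the theory of sub-Riemannian complexity [11–13]. The closest result is that of Jean and Prandi [13, Corollary 1.4]. For equiregular systems with known drift, they find the order of the integral cost of remaining in a small sub-Riemannian ball.

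In the second line of work the shape of the admissible set is dictated by the plant, and its size is a single parameter. In [1] the designer chooses a width for each variable. Which variable is given the narrow corridor turns out to change the power law for the control (Example 2).

This paper solves the following problems, under Chow's condition, for small boxes around the *regular* set points defined in Section 3.1:

1) to give a finite feasibility test that is both necessary and sufficient up to a constant factor, uniformly in all widths, input bounds and disturbance bounds;

2) to construct a feedback that meets the constraints without measuring the disturbance;

3) to determine the order of the least control amplitude for arbitrary relative widths.

The method is Gaussian elimination with complete pivoting, in which Lie derivatives of the columns are appended after each step. It borrows from Lazard elimination and the associated product coordinates [14, 15], and from the choice of a dominant frame at each scale in [16, 17]. Those works do not impose state constraints. The controller combines oscillating inputs with the classical stability property of persistently excited filters [18].

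Section 2 states the problem and the test. Section 3 constructs two changes of coordinates. Section 4 proves the main result, Theorem 2. Section 5 treats time-varying bounds.

*Notation.* For vectors, $|\cdot|$ is the maximum norm. A vector field $Y$ acts on functions by $Yh=\sum_jY_j\partial_jh$, and $\operatorname{ad}_XY=[X,Y]$. For a multi-index $\alpha$ we put $g^\alpha=\prod_j g_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. Constants $c,C>0$ may change from line to line, but never depend on the widths or on the input and disturbance bounds. We write $a\asymp b$ if $ca\le b\le Ca$.

## 2. Problem statement

Consider the plant

$$\dot x=\sum_{i=1}^m b_i(x)u_i+\sum_{r=0}^{m'}d_r(x)f_r \tag{1}$$

on an open subset of $\mathbb R^n$, with $C^\infty$ vector fields $b_i,d_r$. The field $d_0$ is the drift, so $f_0\equiv\bar f_0=1$. The disturbances $f_1,\dots,f_{m'}$ are unknown measurable functions with $|f_r(t)|\le\bar f_r$, where $\bar f_r>0$. The state is measured.

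We assume **Chow's condition**: the fields $b_i$ and their iterated brackets span $\mathbb R^n$ at every point. Where these brackets span a proper subspace of locally constant dimension, the $b_i$ have a common first integral. A transversal disturbance then cannot be rejected at all.

Given a set point $p$, widths $g_j>0$ and input bounds $\bar u_i>0$, the goal is

$$|x_j(t)-p_j|<g_j,\qquad |u_i(t)|\le\bar u_i\qquad\text{for all } i,j \text{ and } t\ge0. \tag{2}$$

Outputs with independent differentials can be taken as some of the coordinates. The remaining coordinates are then given a fixed small width.

Put $N=(n-1)(n-2)/2$. For a smooth function $h$ define

$$Q_u(h)=\sum_{i}\sum_{|\alpha|\le N}\bar u_i^2\,g^{2\alpha}\big[\partial^\alpha(b_ih)(p)\big]^2,\qquad Q_f(h)=\sum_r\bar f_r^2\big[d_rh(p)\big]^2. \tag{3}$$

These are quadratic forms in the finitely many Taylor coefficients of $h$ at $p$ of order at most $N+1$. Hence

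$$Q_f\le\lambda^2Q_u \tag{4}$$

is an LMI in the variables $\bar u_i^2$ and $\bar f_r^2$. Let $\Lambda$ be the least $\lambda\ge0$ for which (4) holds. Multiplying all input bounds by a number divides $\Lambda$ by that number.

We also use a rate $\sigma$, defined as the largest number such that

$$\sigma^2\sum_j\big[g_j\partial_jh(p)\big]^2\le Q_u(h)\quad\text{for all } h .$$

## 3. Solution method

### 3.1. Elimination and regular points

Call a smooth function *definite* if it is nonzero at $p$ or vanishes identically near $p$.

The elimination works with a set $J$ of remaining rows and a finite list of *columns*. These are smooth fields near $p$ whose components outside $J$ vanish. Initially $J=\{1,\dots,n\}$ and the columns are $b_1,\dots,b_m$.

In one step, choose a *pivot*: a column $Y^*$ and a row $j$ with $Y^*_j(p)\ne0$. For every column $Y$ put

$$X=Y^*/Y^*_j,\qquad Y^{(q)}=\operatorname{ad}_X^q\,(Y-Y_jX),\quad q\ge0 .$$

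The components of $Y^{(q)}$ outside $J\setminus\{j\}$ vanish. Let $\nu=\nu(Y)\le|J|-1$ be the least number for which $Y^{(0)},\dots,Y^{(\nu)}$ are linearly dependent at $p$. Delete $j$ from $J$, and take as new columns all $Y^{(q)}$ with $0\le q<\nu(Y)$.

After $n$ steps the successive fields $X$ form a triangular frame $X_1,\dots,X_n$. Write $d_r=\sum_k\lambda_{rk}X_k$.

The point $p$ is **regular** if, for every possible sequence of pivots, the following functions are definite:

- the components of all columns;
- the minors of all matrices $(Y^{(0)},\dots,Y^{(|J|-1)})$;
- the coefficients $\lambda_{rk}$.

Only finitely many functions occur. Every nonempty open set contains a nonempty open set on which a given continuous function is either nowhere zero or identically zero. Applying this successively shows that regular points form an open dense set. For analytic fields the functions are meromorphic, so almost every point is regular.

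From now on $p$ is regular. The condition on minors and Cramer's rule give

$$Y^{(\nu)}=\sum_{q<\nu}\psi_qY^{(q)}\quad\text{near } p \tag{5}$$

with smooth $\psi_q$. For $\nu=0$ this means $Y^{(0)}\equiv0$.

A pivot exists at each of the $n$ steps. To see this, suppose the old columns and their brackets span $\mathbb R^J$ at $p$. Let $\mathcal L$ be the $C^\infty$-module generated by the new columns and their brackets. By (5) and the Jacobi identity, $[X,\mathcal L]\subset\mathcal L$. Thus $C^\infty X+\mathcal L$ is a Lie algebra containing the old columns, and so $\mathcal L(p)=\mathbb R^{J\setminus\{j\}}$. If this space is nonzero, some new column is nonzero at $p$.

### 3.2. Two changes of coordinates

Assign the weights $\omega(b_i)=\bar u_i$ and $\omega(Y^{(q)})=\omega(Y)g_j^q$, where $j$ is the pivot row. At step $l$ choose the pivot that maximizes

$$\omega(Y)\,|Y_j(p)|/g_j ,$$

and call the maximum $s_l$. Ties are broken by a fixed rule. Renumber the coordinates so that the pivot rows are $1,\dots,n$, in this order. There are finitely many pivot sequences, so all constants below can be chosen common to them.

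The **first change of coordinates** is $\zeta_j=(x_j-p_j)/g_j$. Put $\varepsilon=\max_jg_j$. The notation $F=O(a)$ means that, on each fixed bounded set of $\zeta$ and for small enough $\varepsilon$, each derivative of $F$ in $\zeta$ is bounded by a constant times $a$. This includes the derivative of order zero. A definite function $F$ satisfies $F=F(p)(1+O(\varepsilon))$.

Let $\mathcal Z_l$ be the list of weighted columns $Z=\omega(Y)Y$ present at step $l$, and let $Z^*$ be the weighted pivot column. Put $E_l=g_lX_l$. We write these fields in the coordinates $\zeta$. Definiteness and the choice of pivot give, for $Z\in\mathcal Z_l$,

$$Z=O(s_l),\qquad Z^*=\pm s_l(1+O(\varepsilon))E_l,\qquad E_l=E_l(0)+O(\varepsilon),\qquad |E_l(0)|=1. \tag{6}$$

Moreover, $E_l\zeta_l=1$ and $E_l\zeta_k=0$ for $k<l$.

The list $\mathcal Z_{l+1}$ consists of the fields $Z^{(q)}$ with $q<\nu=\nu(Z)$. By (5),

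$$Z^{(q)}=\operatorname{ad}_{E_l}^q(Z-Z_lE_l)=O(s_l),\qquad Z^{(\nu)}=\sum_{q<\nu}O(\varepsilon)\,Z^{(q)}. \tag{7}$$

In particular, $s_{l+1}\le Cs_l$. The second relation in (7) is an exact identity with no remainder term. This is what allows arbitrarily disparate widths.

The **second change of coordinates** is $\zeta=\Psi_1(z)$, where

$$\Psi_l(z_l,\dots,z_n)=e^{z_lE_l}\circ\dots\circ e^{z_nE_n}(0) \tag{8}$$

and $e^{tE}$ is the flow of $E$. The map $\Psi_l$ parametrizes the slice $M_l=\{\zeta_1=\dots=\zeta_{l-1}=0\}$, to which every $Z\in\mathcal Z_l$ is tangent. Let $\beta_Z(z_l,\dots,z_n)$ be the vector of components of $Z|_{M_l}$ in this chart, indexed by $l,\dots,n$.

Finally, expand the disturbance fields as

$$\bar f_rd_r=\sum_k\mu_{rk}\,s_kE_k,\qquad \mu_{rk}=\frac{\bar f_r\lambda_{rk}}{s_kg_k}=\mu_{rk}(0)(1+O(\varepsilon)), \tag{9}$$

and put $m_k=\sum_r|\mu_{rk}(0)|$.

**Theorem 1.** *Let $p$ be regular and let $\varepsilon$ be sufficiently small. Then:*

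*(a) On each fixed bounded set, $\Psi_1$ is a change of coordinates, its derivatives and those of its inverse are uniformly bounded, and $2^{-n}|\zeta|\le|z|\le2^n|\zeta|$.*

*(b) For $Z\in\mathcal Z_l$,*

$$\beta_Z=\Big(Z_l,\ \sum_{q<\nu(Z)}a_{Zq}(z_l,\dots,z_n)\,\beta_{Z^{(q)}}(z_{l+1},\dots,z_n)\Big),\qquad a_{Zq}=\frac{z_l^q}{q!}+O(\varepsilon). \tag{10}$$

*The component of $\beta_Z$ with index $k$ is $O(s_k)$.*

*(c) The functions $T_{lk}=s_kE_kz_l/s_l$ satisfy $T_{lk}=O(1)$ for $k<l$, $T_{ll}=1+O(\varepsilon)$, and $T_{lk}=O(\varepsilon)$ for $k>l$.*

*(d) $\Lambda\asymp\max_km_k$ and $\sigma\asymp s_n$.*

**Proof.** (a) By (6), $\Psi_1(z)=Lz+O(\varepsilon)$, where $L=(E_1(0),\dots,E_n(0))$. Also $\Psi_1(0)=0$, and the differential of $\Psi_1$ at $0$ is exactly $L$. The matrix $L$ is lower triangular, with unit diagonal and entries in $[-1,1]$. Hence $\|L\|\le n$ and $\|L^{-1}\|\le2^{n-1}$, which proves (a). The same argument shows that each $\Psi_l$ is a chart of $M_l$.

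(b) In the chart $\Psi_l$ we have $E_l=\partial/\partial z_l$ and $\zeta_l=z_l$. Thus each $Z^{(q)}$ has zero $z_l$-component. Let $W_q$ be the vector of its other components. By (7),

$$\frac{\partial W_q}{\partial z_l}=W_{q+1},\qquad W_\nu=\sum_{q<\nu}O(\varepsilon)W_q,\qquad W_q\big|_{z_l=0}=\beta_{Z^{(q)}}\quad(q<\nu).$$

This is a linear differential equation for $(W_0,\dots,W_{\nu-1})$. Its coefficient matrix differs by $O(\varepsilon)$ from the nilpotent shift. The first row of its fundamental matrix is therefore $(z_l^q/q!+O(\varepsilon))_{q<\nu}$. Since $Z=Z_lE_l+Z^{(0)}$, we obtain (10). The last assertion follows from (6) and (10) by descending induction on $l$.

(c) Let $\mathcal B_M$ be the class of operators $\sum_iP_i\circ\bar u_ib_i$, where each $P_i$ is a differential operator in $\zeta$ of order at most $M$ with coefficients $O(1)$. We have $\mathcal Z_1\subset\mathcal B_0$.

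Suppose $\mathcal Z_l\subset\mathcal B_M$. By (6), both $s_lE_l$ and $Z^{(0)}=Z-(Z_l/s_l)\,s_lE_l$ belong to $\mathcal B_M$. The identity

$$Z^{(q+1)}=E_l\circ Z^{(q)}-(Z^{(q)}/s_l)\circ s_lE_l$$

and the bound $Z^{(q)}/s_l=O(1)$ then give $Z^{(q)}\in\mathcal B_{M+q}$. The columns retained at step $l$ have $q\le n-l-1$, and $\sum_{l=1}^{n-1}(n-l-1)=N$. Consequently

$$s_kE_k\in\mathcal B_N,\qquad k=1,\dots,n. \tag{11}$$

Part (b), applied to $\mathcal Z_1$, says that $\bar u_ib_iz_l=O(s_l)$. Applying (11) to $z_l$ gives $T_{lk}=O(1)$ for all $k,l$. Next, $z=L^{-1}\zeta+O(\varepsilon)$ gives $E_kz_l=\delta_{kl}+O(\varepsilon)$. Together with $s_k\le Cs_l$ for $k>l$, this proves (c).

(d) Since $\partial_\zeta^\alpha=g^\alpha\partial_x^\alpha$, relation (11) implies

$$|s_kE_kh(0)|\le C\,Q_u(h)^{1/2}$$

for every $h$. By (9), $\Lambda\le C\max_km_k$. Since $L^{-1}$ is bounded and $s_n\le Cs_k$, we also get $\sigma\ge cs_n$.

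For the reverse bounds take $h=z_l$. Part (b) gives $Q_u(z_l)\le Cs_l^2$. At $\zeta=0$ we have $E_kz_l=\delta_{kl}$ exactly, so $\bar f_rd_rz_l=\mu_{rl}(0)s_l$ there. Hence $m_l\le C\Lambda$. Finally, $\partial z_n/\partial\zeta_n=1$ at $0$, which gives $\sigma\le Cs_n$. ∎

Put $v_Z=u_i/\bar u_i$ for $Z=\bar u_ib_i$, and let $S_l=\operatorname{diag}(s_l,\dots,s_n)$. In the new coordinates the plant is

$$\dot z=\sum_{Z\in\mathcal Z_1}\beta_Z(z)v_Z+S_1w,\qquad w_l=\sum_{r,k}T_{lk}\,\mu_{rk}\,\frac{f_r}{\bar f_r}. \tag{12}$$

By Theorem 1, $|w|\le C\Lambda$ on each fixed bounded set.

## 4. State feedback under constant constraints

Put $\chi=4^{-n-1}$.

**Theorem 2.** *Let (1) satisfy Chow's condition and let $p$ be regular. There are $\varepsilon_0,c_*,C_*>0$, depending only on the vector fields and on $p$, such that the following holds for all $g\in(0,\varepsilon_0]^n$ and all bounds $\bar u_i,\bar f_r$.*

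*(i) If $\Lambda\le c_*$, there is a smooth time-varying dynamic state feedback that ensures (2) for every admissible disturbance and every initial state with $|x_j(0)-p_j|\le\chi g_j$ for all $j$.*

*(ii) If $\Lambda\ge C_*$, there is a constant admissible disturbance under which every trajectory with $|u_i|\le\bar u_i$ leaves the box in (2) within time $C/(\sigma\Lambda)$.*

The feedback is constructed one coordinate at a time. For this purpose consider the systems

$$\dot y=\sum_{Z\in\mathcal Z_l}\beta_Z(y)v_Z+S_lw,\qquad y=(y_l,\dots,y_n). \tag{13}$$

**Lemma.** *For each $l$ and each $\theta\in(0,1]$ there are $c,\rho>0$ with the following property. For all sufficiently small $\varepsilon$, system (13) has a smooth time-varying dynamic feedback such that, whenever $|y(0)|\le1$ and $w$ is measurable with $|w|\le c$, the closed-loop solution exists for all $t\ge0$ and satisfies*

$$|v_Z(t)|\le1,\qquad |y_k(t)|\le|y_k(0)|e^{-\rho s_kt}+\theta,\quad k=l,\dots,n. \tag{14}$$

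**Proof.** We use descending induction on $l$. Write $y=(y_l,y')$ and $w=(w_l,w')$. Put $s=s_l$, $\Omega=s/8$ and $A=\theta/2$. Let $c',\rho'$ be the constants for index $l+1$ and accuracy $\theta/2$.

We shall take $c=\kappa^2$ with a small constant $\kappa$. In this proof $C$ may depend on $\theta$, but not on $\kappa$. For $l=n$ the variable $y'$ and the filters below are absent, and $v_Z=0$ for $Z\ne Z^*$.

*The controller.* For each $Z\ne Z^*$ put $\phi_Z=(a_{Zq}(y))_{q<\nu(Z)}$. Introduce a filter state $e_Z\in\mathbb R^{\nu(Z)}$ with $e_Z(0)=0$, and set

$$\begin{aligned}
v_Z&=\Omega\,\phi_Z^{\rm T}e_Z,\qquad \dot e_Z=\kappa v_Z'-\phi_Zv_Z,\\
v_{Z^*}&=\frac1{Z^*_l}\Big[\Omega\big(-y_l+A\sin\Omega t+A\cos\Omega t\big)-\sum_{Z\ne Z^*}Z_lv_Z\Big].
\end{aligned} \tag{15}$$

Here $v'_Z=(v'_{Z^{(q)}})_{q<\nu(Z)}$ collects outputs of the controller for index $l+1$. That controller runs on the slow time $\kappa t$ and is fed the variable

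$$\eta=y'+\sum_{Z,q}e_{Zq}\,\beta_{Z^{(q)}}(y'). \tag{16}$$

Note that $\eta(0)=y'(0)$. We first work on the maximal time interval on which $|y|<3$ and $|v'|<2$.

*The pivot coordinate.* By (10) and (15),

$$\dot y_l=\Omega(-y_l+A\sin\Omega t+A\cos\Omega t)+sw_l .$$

Therefore

$$\big|y_l(t)-A\sin\Omega t-y_l(0)e^{-\Omega t}\big|\le8\kappa^2. \tag{17}$$

For small $\kappa$ this gives (14) for $k=l$.

*The filters.* Put $\tau=\Omega t$. On a window $[\tau_0,\tau_0+2\pi]$, the function $y_l$ is within $8\kappa^2$ of $A\sin\tau+be^{\tau_0-\tau}$ for some $|b|\le1$. The latter function is continuous and nonconstant, so its powers are linearly independent.

By compactness in $b$ and in $\tau_0$ modulo $2\pi$, the Gram matrix of its powers $0,\dots,\nu(Z)-1$ has a uniform positive lower bound. Hence (10) gives, for small $\kappa$ and $\varepsilon$,

$$\int_{\tau_0}^{\tau_0+2\pi}\phi_Z\phi_Z^{\rm T}\,d\tau\ge c_0I,$$

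where $c_0>0$ does not depend on $\kappa$.

Drop the index $Z$ and consider the homogeneous equation $de/d\tau=-\phi\phi^{\rm T}e$. Let $D$ be the integral of $(\phi^{\rm T}e)^2$ over the window. On the window $|e(\tau)-e(\tau_0)|\le CD^{1/2}$, so

$$c_0\|e(\tau_0)\|_2^2\le\int_{\tau_0}^{\tau_0+2\pi}\big(\phi^{\rm T}e(\tau_0)\big)^2d\tau\le CD .$$

The quantity $\|e\|_2^2$ is nonincreasing and falls by $2D$ over the window. The homogeneous equation is thus uniformly exponentially stable.

The forcing term in the filter, in the time $\tau$, is $\kappa v'_Z/\Omega$. It follows that

$$|e_Z|\le C\kappa/s,\qquad |v_Z|\le C\kappa\qquad(Z\ne Z^*). \tag{18}$$

By (6) and (15), $|v_{Z^*}|\le(1/2+C\kappa)/(1-C\varepsilon)$. So all inputs are at most $1$ in absolute value when $\kappa$ and $\varepsilon$ are small.

*The remaining coordinates.* Since $\nu(Z^*)=0$, formula (10) gives

$$\dot y'=\sum_{Z\ne Z^*}\sum_q a_{Zq}v_Z\,\beta_{Z^{(q)}}(y')+S_{l+1}w'.$$

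By Theorem 1(b), each $\beta_{Z^{(q)}}$ equals $S_{l+1}$ times a vector function that is $O(1)$. Using (18) and $s_k\le Cs$ for $k>l$, we get

$$|\dot y'|\le Cs\kappa,\qquad |\eta-y'|\le C\kappa. \tag{19}$$

Differentiate (16). The terms containing $a_{Zq}v_Z$ cancel, leaving

$$\dot\eta=\kappa\sum_{Z,q}v'_{Z^{(q)}}\beta_{Z^{(q)}}(y')+S_{l+1}w'+\sum_{Z,q}e_{Zq}\frac{\partial\beta_{Z^{(q)}}}{\partial y'}\dot y'.$$

Replace $y'$ by $\eta$ in the first sum. By (18) and (19), the resulting error and each of the last two terms equal $S_{l+1}$ times a vector of size at most $C\kappa^2$. Therefore

$$\dot\eta=\kappa\Big(\sum_{Z'\in\mathcal Z_{l+1}}\beta_{Z'}(\eta)v'_{Z'}+S_{l+1}\tilde w\Big),\qquad|\tilde w|\le C\kappa .$$

In the time $\kappa t$ this is (13) with index $l+1$. Fix $\kappa$ so small that, in addition to the earlier requirements, $C\kappa\le\min(c',\theta/2)$. The induction hypothesis gives $|v'|\le1$ and

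$$|\eta_k(t)|\le|y_k(0)|e^{-\kappa\rho's_kt}+\theta/2 .$$

With (19), this proves (14) for $\rho=\min(1/8,\kappa\rho')$.

In particular, $|y|\le2$ and $|v'|\le1$ on the interval considered. The filter states are bounded by (18), and the inner controller has no finite escape time by the induction hypothesis. The interval is therefore $[0,\infty)$. ∎

**Proof of Theorem 2.** (i) Apply the Lemma to (12), with $l=1$ and $\theta=2^{-n}\chi/4$. For small $c_*$, the disturbance $w$ in (12) meets the bound of the Lemma whenever $|z|\le3$.

Theorem 1(a) gives $|z(0)|\le2^n\chi\le1$. Thus (14) holds, the state remains in $|z|\le2$, and $|u_i|\le\bar u_i$. Returning to $\zeta$ and using $s_k\ge c\sigma$, we obtain

$$|\zeta(t)|\le\tfrac14e^{-\rho_1\sigma t}+\tfrac14\chi<\tfrac12 \tag{20}$$

with a constant $\rho_1>0$. This implies (2).

(ii) Let $K$ be a large constant, and choose $l$ to maximize $K^{-l}m_l$. Then $m_k\le K^{k-l}m_l$ for all $k$. By Theorem 1(d), $m_l\ge cK^{-n}\Lambda$.

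Let $\varsigma=\pm1$ satisfy $\varsigma\mu_{0l}(0)\ge0$. For $r\ge1$ choose constants $f_r=\pm\bar f_r$ with $\varsigma\mu_{rl}(0)f_r\ge0$. By (9), (12) and Theorem 1(c), throughout the box

$$\varsigma w_l\ge m_l\Big(1-C\varepsilon-C\sum_{k<l}K^{k-l}-C\varepsilon K^n\Big)\ge\frac{m_l}2 ,$$

provided we fix first $K$ large and then $\varepsilon_0$ small.

By Theorem 1(b), any control with $|u_i|\le\bar u_i$ contributes at most $Cs_l$ to $|\dot z_l|$. For large $C_*$ it follows that

$$\varsigma\dot z_l\ge s_l(m_l/2-C)\ge s_lm_l/4\ge c\,\sigma\Lambda .$$

Since $|z_l|\le2^n$ in the box, the state leaves it within time $C/(\sigma\Lambda)$. ∎

Part (ii) applies even to controls that know the disturbance in advance. Such knowledge therefore saves at most a constant factor in the input bounds.

Theorem 2 also gives the magnitude of the control. Fix the disturbance bounds. Let $U(g)$ be the infimum of the common input bounds $\bar u_1=\dots=\bar u_m$ for which (2) can be enforced from $x(0)=p$.

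**Corollary.** *Under the hypotheses of Theorem 2, suppose that $d_r(p)\ne0$ for some $r$. Then $U(g)\asymp\Lambda$, with $\Lambda$ computed for $\bar u_i=1$. The range of $\log g$ splits into finitely many polyhedral regions, on each of which*

$$U(g)\asymp g^{-\alpha}$$

*for a multi-index $\alpha$ with $|\alpha|\le N$.*

**Proof.** The first assertion follows from Theorem 2 and the homogeneity of $\Lambda$ in $\bar u$.

For $\bar u_i=1$, every weight is a monomial $g^\alpha$ with $|\alpha|\le N$. The pivot rule therefore compares affine functions of $\log g$, so the pivot sequence is constant on finitely many polyhedral regions. On each region, $s_kg_k$ is a fixed multiple of the weight of the $k$-th pivot. By (9) and Theorem 1(d), $\Lambda$ is comparable to the largest of finitely many monomials $g^{-\alpha}$. Subdivide the region according to which one is largest. ∎

**Example 1.** Consider a unicycle with side slip:

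$$b_1=\cos x_3\,\partial_1+\sin x_3\,\partial_2,\qquad b_2=\partial_3,\qquad d_0=0,\qquad d_1=-\sin x_3\,\partial_1+\cos x_3\,\partial_2 .$$

Here $N=1$. Every function arising in the elimination is a constant multiple of a product of integer powers of $\sin x_3$ and $\cos x_3$. So $p$ is regular when $\sin p_3\cos p_3\ne0$. Put $\xi=x-p$.

The identity $d_1h=\partial_3(b_1h)-b_1(b_2h)$ bounds $\Lambda$ from above. The test functions

$$\xi_2\cos p_3-\xi_1\sin p_3,\qquad \xi_2-\xi_1\tan x_3,\qquad \xi_1-\xi_2\cot x_3$$

in (4) give the matching lower bounds. Hence the largest side slip that can be rejected is of order

$$\min\{\bar u_1g_3,\ \bar u_2g_1,\ \bar u_2g_2\}.$$

**Example 2.** Consider the chained system

$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_2u_1,\quad\dot x_4=x_3u_1,\quad\dot x_5=x_4u_1+f,\qquad|f|\le1,$$

at a regular point. Such a point has $p_2\ne0$. Let one width equal $\delta$ and the other four equal $\gamma\ge\delta$. Put $\xi=x-p$ and $h_0=x_5-\xi_1x_4+p_3\xi_1^2/2$. The least amplitude depends on which coordinate is narrow.

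| Narrow coordinate | Order of $U$ | Test function $h$ | $(b_1h,\ b_2h)$ |
|---|---|---|---|
| $x_2$ | $\gamma^{-2}\delta^{-1}$ | $h_0+\frac{\xi_1^2\xi_3}{2}-\frac{p_2\xi_1^3}{6}$ | $\big(\frac{\xi_1^2\xi_2}{2},\ 0\big)$ |
| $x_3$ | $\gamma^{-1}\delta^{-2}$ | $h_0+\frac{\xi_1\xi_3^2}{2x_2}-\frac{\xi_3^3}{6x_2^2}$ | $\big(0,\ \frac{\xi_3^3}{3x_2^3}-\frac{\xi_1\xi_3^2}{2x_2^2}\big)$ |
| $x_1$ | $\delta^{-3}$ | $h_0+\frac{\xi_1^2\xi_3}{2}-\frac{x_2\xi_1^3}{6}$ | $\big(0,\ -\frac{\xi_1^3}{6}\big)$ |

Each test function has $\partial_5h=1$, so (4) gives the lower bounds.

For the upper bounds put $Y=b_1-x_2\partial_3$, which involves only $\partial_1,\partial_4,\partial_5$. Then

$$\partial_3=[b_2,b_1],\qquad\partial_4=[\partial_3,Y],\qquad\partial_5=[\partial_4,Y].$$

These identities express $\partial_5h$ through derivatives of $b_1h$ and $b_2h$ of order at most three. In each term $\partial_2$ occurs at most once and $\partial_3$ at most twice. This gives the three upper bounds.

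## 5. Time-varying constraints

Now let $g_j(t)$ and $\bar u_i(t)$ be positive and continuously differentiable. Write $\Lambda(t)$ and $\sigma(t)$ for the quantities of Section 2 computed from their values at time $t$.

**Theorem 3.** *Let (1) satisfy Chow's condition and let $p$ be regular. There are $\varepsilon_1,c_1,C_1>0$, depending only on the vector fields and on $p$, with the following property. Suppose that for all $i,j$ and $t\ge0$,*

$$g_j(t)\le\varepsilon_1,\qquad\frac{|\dot g_j(t)|}{g_j(t)}\le c_1\sigma(t),\qquad\frac{|\dot{\bar u}_i(t)|}{\bar u_i(t)}\le c_1\sigma(t). \tag{21}$$

*(i) If $\Lambda(t)\le c_1$ for all $t$, then a dynamic state feedback, restarted at isolated times, ensures $|x_j(t)-p_j|<g_j(t)$ and $|u_i(t)|\le\bar u_i(t)$ for all $t$. This holds for every admissible disturbance and every initial state with $|x_j(0)-p_j|\le\chi g_j(0)$ for all $j$.*

*(ii) If $\Lambda(t_0)\ge C_1$ for some $t_0$, then there is a constant admissible disturbance under which no control meets these constraints.*

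**Proof.** Take $\varepsilon_1=\varepsilon_0/2$. By (3), changing all widths and input bounds by factors between $1/2$ and $2$ changes $\Lambda$ and $\sigma$ by factors of at most $2^{N+2}$.

Choose $T\ge1$ with $e^{-\rho_1T/2}\le\chi$, where $\rho_1$ is the constant in (20). Require that $c_1\le c_*/2$ and $2^{N+2}c_1T<\ln2$. By (21) and continuity, on every interval $[t_0,\,t_0+T/\sigma(t_0)]$ all widths and input bounds stay within a factor $2$ of their values at $t_0$.

(i) Put $t_0=0$ and $t_{k+1}=t_k+T/\sigma(t_k)$. These times tend to infinity, since $\sigma$ is bounded on bounded time intervals.

On $[t_k,t_{k+1})$ use the feedback of Theorem 2 for the widths $g(t_k)$ and the input bounds $\bar u(t_k)/2$. Suppose that $|x_j(t_k)-p_j|\le\chi g_j(t_k)$ for all $j$. Then (20) gives

$$|x_j(t)-p_j|<g_j(t_k)/2\le g_j(t),\qquad|u_i(t)|\le\bar u_i(t_k)/2\le\bar u_i(t).$$

At the end of the interval it gives

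$$|x_j(t_{k+1})-p_j|\le\chi g_j(t_k)/2\le\chi g_j(t_{k+1}).$$

The assertion follows by induction on $k$.

(ii) On $[t_0,\,t_0+1/\sigma(t_0)]$, a trajectory that meets the constraints also meets the constant constraints with bounds $2g(t_0)$ and $2\bar u(t_0)$. For large $C_1$, Theorem 2(ii) applies to these constant bounds. It provides a constant disturbance that forces an exit within time $C/(\sigma(t_0)\Lambda(t_0))<1/\sigma(t_0)$, a contradiction. ∎

**Remark.** Suppose that disturbances of a common size $\bar f$ act on all coordinates, so that the fields $d_r$ include $\partial_1,\dots,\partial_n$. The definitions then give

$$\sigma\ge\frac{\bar f}{\Lambda\max_jg_j}.$$

If $\Lambda(t)\le c_1$, condition (21) therefore holds for all bounds with bounded logarithmic derivatives, once the widths are small enough. This includes corridors that shrink exponentially at different rates.

## 6. Conclusion

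For systems satisfying Chow's condition and small boxes around a regular set point, the LMI (4) decides the problem of separate state and input bounds up to a constant factor. The factor is uniform in all the bounds. The elimination that proves this also yields the feedback and the order of the least control amplitude.

The constants are not optimized and may deteriorate near non-regular points. No claim is made at such points, which include the unicycle with its heading parallel to a side of the box. Output feedback is not treated. Neither are linear plants with fewer inputs than states, since they do not satisfy Chow's condition.

## References

1. I. B. Furtat, P. A. Gushchin, Nguyen Ba Huy. Control of dynamical systems under constraints on input and output signals (in Russian). arXiv:2112.14123, 2021.
2. I. B. Furtat, P. A. Gushchin. Control of dynamical plants with a guarantee for the controlled signal to stay in a given set. *Autom. Remote Control* 82(4), 2021.
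3. A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7, 2002.
4. C. P. Bechlioulis, G. A. Rovithakis. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Trans. Automat. Control* 53, 2008.
5. T. Berger. Input-constrained funnel control of nonlinear systems. *IEEE Trans. Automat. Control* 69, 2024.
6. J. Yoon, H. Hussain, A. M. Annaswamy. Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I. arXiv:2610.02151, 2026.
7. Y. Dong, Z. Guo, T. Berger. Prescribed-performance tracking under limited and degraded actuation. arXiv:2611.40837, 2026.
8. W. Liu. An approximation algorithm for nonholonomic systems. *SIAM J. Control Optim.* 35, 1997.
9. P. Morin, C. Samson. Practical stabilization of driftless systems on Lie groups: the transverse function approach. *IEEE Trans. Automat. Control* 48, 2003.
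10. V. Grushkovskaya, A. Zuyev. Motion planning and stabilization of nonholonomic systems using gradient flow approximations. arXiv:2301.07205, 2023.
11. F. Jean. Entropy and complexity of a path in sub-Riemannian geometry. *ESAIM Control Optim. Calc. Var.* 9, 2003, 485–508.
12. J.-P. Gauthier, V. Zakalyukin. On the motion planning problem, complexity, entropy, and nonholonomic interpolation. *J. Dyn. Control Syst.* 12, 2006.
13. F. Jean, D. Prandi. Complexity of control-affine motion planning. arXiv:1309.2571, 2013.
14. C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.
15. H. J. Sussmann. A product expansion for the Chen series. In *Theory and Applications of Nonlinear Control Systems*, North-Holland, 1986.
16. A. Nagel, E. M. Stein, S. Wainger. Balls and metrics defined by vector fields I: Basic properties. *Acta Math.* 155, 1985.
17. B. Street. Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius. *Rev. Mat. Iberoam.* 27, 2011.
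18. B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. *IEEE Trans. Automat. Control* 22, 1977.
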